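# The Worth of an Error: Exact Capacity of Error-Tolerant Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many random memories can a recurrent network of $n$ formal neurons hold if a fraction $\epsilon$ of the bits of each memory may be recalled wrongly? Venkatesh placed the capacity of this exhaustive error protocol between two different linear functions of $n$. We close the gap. For every $0\le\epsilon<1/2$ the capacity is $a_\epsilon n$, where $a_\epsilon$ is given by a variational formula through the recently determined free energy of the spherical perceptron. We also treat the stronger requirement that trajectories stay within distance $\epsilon n$ of a memory. For it we improve the upper capacity function $1010n/(1-2\epsilon)$ to $b_\epsilon n$, with an explicit $b_\epsilon<2$ for every $\epsilon>0$. Under confinement, a positive tolerance therefore gives less capacity than none.**

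***Index Terms*—Associative memory, capacity, error tolerance, neural networks, perceptron.**

## I. Introduction

HOW much storage does a neural network gain if it may recall its memories imperfectly? For the outer-product algorithm, a tolerance for error raises the capacity of $n$ neurons from order $n/\log n$ [2] to order $n$ [3]. Venkatesh [1] asked what can be gained when the weights are arbitrary.

His *exhaustive error protocol* requires that one synchronous step take each memory to a point within Hamming distance $\epsilon n$ of that memory. At $\epsilon=0$ the capacity is $2n$. For $\epsilon>0$, Theorems 4.3 and 4.4 of [1] give the lower and upper capacity functions

$$\frac{2n}{1-2\epsilon}\quad\text{and}\quad\frac{2\kappa_\epsilon n}{1-2\epsilon},\qquad\text{where } H\Big(\frac{1-2\epsilon}{2\kappa_\epsilon}\Big)+H(\epsilon)=\log 2 \tag{1}$$

and $H$ is the binary entropy. At $\epsilon=0.1$ these are $2.5n$ and about $8.3n$. The protocol was introduced as a necessary condition for *confinement*, the requirement that no trajectory leave the ball of radius $\epsilon n$ at a memory. For confinement, [1] concludes with the upper capacity function $1010n/(1-2\epsilon)$.

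More is known about a single neuron, whose error protocols appear in [4]. Gardner and Derrida [5] estimated its least fraction of errors by the replica method, and Györgyi and Reimann [6] gave the prediction with continuous replica symmetry breaking. Working with Gaussian inputs, Stojnic [7] proved that the capacity in [5] is an upper bound, and then lowered it. The free energy of a neuron with Gaussian inputs was determined in a recent preprint of OpenAI [8]; see [9] for an account of other proofs.

Two obstacles lie between these results and the network. The first is that the protocol limits the errors in *each memory*, whereas an optimal neuron limits only its own errors. All neurons see the same inputs, so they might all find the same memories hard. The second is that the memories are binary. Universality theorems such as [10], [11] restrict the weights so that the weighted sums are nearly Gaussian, but an upper capacity function must cover all weights.

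We overcome both obstacles and obtain two results.

1. The exhaustive error protocol has the capacity function $a_\epsilon n$, where $a_\epsilon$ is the load at which one Gaussian neuron must err on a fraction $\epsilon$ of its patterns (Theorem 4.1). The main step makes the errors of different neurons independent at a vanishing cost.
2. Confinement has the upper capacity function $b_\epsilon n$, where $b_\epsilon<2$ for all $0<\epsilon<1/2$ and $b_\epsilon\to2/\pi$ as $\epsilon\to1/2$ (Theorem 4.3).

The first result uses the theorem of [8], quoted as Lemma 3.1. The second does not. It rests on the response to noisy probes, which Wong and Sherrington [12] studied by the replica method.

*Organization:* Section II defines the model and the protocols. Section III contains the lemmas, and Section IV the capacity theorems. Section V notes two extensions.

*On Notation:* We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$, and $B(u,r)$ is a Hamming ball. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The restriction of $w$ to a set $J$ of coordinates is $w_J$. A *Gaussian matrix* has independent standard normal entries, and a *sign matrix* has independent uniform entries in $\mathbb B$. The rows of $G,X,Z$ are $g^\alpha,x^\alpha,z^\alpha$. Integrals $\int dw$ refer to the uniform probability on the unit sphere. Positive constants $c,C$ may depend on fixed parameters, but never on the dimension.

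## II. Error Tolerance: Protocols

### A. Neurons and Networks

A real $n\times n$ matrix $W$ with zero diagonal defines the synchronous map

$$T_W(x)_i=\operatorname{sgn}\sum_{j\ne i}w_{ij}x_j,\qquad x\in\mathbb B^n,$$

where $\operatorname{sgn}0=1$. The memories $u^1,\dots,u^m$ are independent and uniform on $\mathbb B^n$.

Ties can be removed as follows. Let $x^{(i)}$ be $x$ with its $i$th component replaced by $1$. Give that constant component a small positive weight, and then perturb all the weights slightly. This produces $w\in\mathbb R^n$, with no zero coordinate, such that $T_W(x)_i\,(w\cdot x^{(i)})>0$ for all $x\in\mathbb B^n$. We say that $w$ *represents* neuron $i$.

Let $Z_i$ have the rows $z^\alpha=u_i^\alpha\,(u^\alpha)^{(i)}$. Then $Z_i$ is an $m\times n$ sign matrix, and neuron $i$ errs on $u^\alpha$ exactly when $z^\alpha\cdot w<0$.

### B. The Two Protocols

EVENT $\mathcal E_\epsilon(n,m)$ [Exhaustive Error Protocol]: *Some zero-diagonal $W$ satisfies $T_W(u^\alpha)\in B(u^\alpha,\epsilon n)$ for all $\alpha\in[m]$.*

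EVENT $\mathcal C_\epsilon(n,m)$ [Confinement]: *For some zero-diagonal $W$, the map $T_W$ sends $B(u^\alpha,\epsilon n)$ into itself for all $\alpha\in[m]$.*

Storage as an error-tolerant attractor in the sense of [1] implies $\mathcal C_\epsilon$, whatever the radius of attraction. In turn, $\mathcal C_\epsilon$ implies $\mathcal E_\epsilon$.

### C. Capacity Functions

*Definition 2.1 ([1]):* A sequence $C(n)$ is a *lower capacity function* for an event if, for each $\lambda>0$, its probability tends to $1$ whenever $m\le(1-\lambda)C(n)$. It is an *upper capacity function* if the probability tends to $0$ whenever $m\ge(1+\lambda)C(n)$. It is a *capacity function* if it is both.

Both events persist when a memory is deleted. It is therefore enough to consider $m=\lfloor an\rfloor$ for a fixed *load* $a>0$.

## III. Technical Preliminaries

Unless stated otherwise, matrices are $m\times N$ with $m/N\to a\in(0,\infty)$. We use Gaussian concentration and the inequalities of Hoeffding, McDiarmid, Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz in their usual forms.

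We also use the following estimate [13, Theorem 5.39]. For $k\le N$, all singular values of a $k\times N$ Gaussian or sign matrix lie within $C\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-ct^2}$. In particular, for an $m\times N$ matrix $X$ of either kind, $\|X\|/\sqrt m$ has bounded moments, and it is at most $C$ except with probability $e^{-N}$.

### A. The Gaussian Neuron

For nondecreasing $\zeta:[0,1]\to[0,1]$ and bounded continuous $f$, put

$$\mathcal S(\zeta)=\frac12\int_0^1\Big(\frac1{\int_t^1\zeta(r)\,dr}-\frac1{1-t}\Big)dt\in[0,\infty],$$

$$\mathcal V_f(\zeta)=\sup_v\mathbf E\Big[f\Big(B_1+\int_0^1\zeta(t)v_t\,dt\Big)-\frac12\int_0^1\zeta(t)v_t^2\,dt\Big].$$

Here $B_t$ is standard Brownian motion, and $v$ ranges over progressively measurable controls of finite expected cost.

*Lemma 3.1 ([8, Theorem 1.1]):* For a Gaussian matrix $G$ and bounded continuous $f$,

$$\frac1N\mathbf E\log\int e^{\sum_\alpha f(g^\alpha\cdot w)}dw\ \longrightarrow\ \mathcal P(a,f)=\inf_\zeta\{a\mathcal V_f(\zeta)+\mathcal S(\zeta)\}.$$

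The statement in [8] has $m=\lfloor aN\rfloor$. Since $f$ is bounded, changing $m$ by $o(N)$ has no effect.

For a vector of offsets $s\in\mathbb R^m$ and a margin $\kappa$, define

$$L_\kappa(G,s)=\min_{|w|=1}\frac1m\#\{\alpha:s^\alpha+g^\alpha\cdot w\le\kappa\},\qquad L_\kappa(G)=L_\kappa(G,0).$$

A small change of margin costs few errors.

*Lemma 3.2:* For fixed $0<\eta\le1/4$, uniformly in $s$,

$$\mathbf EL_\eta(G,s)-\mathbf EL_{-\eta}(G,s)\le\sqrt{(2+1/a)\eta}+o(1).$$

*Proof:* Let $\tau=\mathbf EL_{-\eta}+m^{-1/4}$. Changing one row changes $L_\kappa$ by at most $1/m$, so $\mathbf P\{L_{-\eta}\le\tau\}\to1$.

Let $A$ be the set of matrices for which some unit $w$ with $w_1\ge\sqrt\eta$ has $s^\alpha+g^\alpha\cdot w\le-\eta$ for at most $\tau m$ indices. Multiplying $G$ on the right by an independent uniform rotation preserves its law, and it makes a chosen minimizer uniform and independent of $L_{-\eta}$. The cap $\{w_1\ge\sqrt\eta\}$ has measure $(1-\eta)^{N/2+o(N)}$. Hence $\mathbf P\{G\in A\}\ge e^{-\eta N}$ for large $N$.

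Let $\Delta$ have the entries $2\sqrt\eta$ in its first column and zeros elsewhere. Then $L_\eta\le\tau$ on $A+\Delta$. The likelihood ratio of this shift has second moment $e^{\|\Delta\|_F^2}=e^{4\eta m}$. The Cauchy–Schwarz and McDiarmid inequalities give

$$e^{-2\eta N-4\eta m}\le\mathbf P\{L_\eta\le\tau\}\le e^{-2m(\mathbf EL_\eta-\tau)_+^2}.$$

The lemma follows on taking logarithms. ∎

Put $\ell_\beta(x)=\min\{1,(1-\beta x)_+\}$.

*Lemma 3.3:* The limit $\mu(a)=\lim_N\mathbf EL_0(G)$ exists, and

$$\mu(a)=-\lim_{\beta\to\infty}\frac{\mathcal P(a,-\beta\ell_\beta)}{a\beta}.\tag{2}$$

The function $\mu$ vanishes on $(0,2]$ and is an increasing bijection from $[2,\infty)$ onto $[0,1/2)$.

*Proof:* For $\beta\ge4$ let

$$F_\beta=-\frac1{\beta m}\log\int e^{-\beta\sum_\alpha\ell_\beta(g^\alpha\cdot w)}dw.\tag{3}$$

The function $\ell_\beta$ is $\beta$-Lipschitz and lies between the indicators of $x\le0$ and $x\le1/\beta$. A cap of radius $\beta^{-2}$ has measure at least $(3\beta^2)^{-N}$. Restricting the integral to such a cap about a minimizer for $L_{1/\beta}$ gives the upper bound in

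$$L_0\le F_\beta\le L_{1/\beta}+\frac{\|G\|}{\beta\sqrt m}+\frac{N\log(3\beta^2)}{\beta m}.$$

Lemmas 3.1 and 3.2 now give the existence of $\mu$ and formula (2).

As an infimum of affine functions, $\mathcal P$ is concave in $a$. Thus $a\mu(a)$ is convex, and $\mu$ is continuous. The classical count of separable dichotomies [14] gives $\mu=0$ on $(0,2]$. For $a>2$ and $\epsilon<1/2$, the same count and a union bound over error sets give, as in [1],

$$\mathbf P\{L_0\le\epsilon\}\le e^{-m[\log2-H(1/a)-H(\epsilon)-o(1)]}.$$

Since $\mu\le1/2$, it follows that $\mu(a)>0$ for $a>2$ and that $\mu(a)\to1/2$ as $a\to\infty$. By convexity, $a\mu(a)/(a-2)$ is nondecreasing on $(2,\infty)$. Multiplying by $(a-2)/a$ shows that $\mu$ is strictly increasing there. ∎

Next we show that symmetric offsets cannot help a neuron. The monotonicity property of Gaussian maxima used in the proof is known; see [15].

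*Lemma 3.4:* If the $s^\alpha$ are independent, symmetric and independent of $G$, then $\mathbf EL_0(G,s)\ge\mathbf EL_0(G)$.

*Proof:* Let $g$ be a standard Gaussian vector, and let $w_1,\dots,w_k$ be distinct unit vectors with inner products $\rho_{jl}$. The density of $\max_l g\cdot w_l$ at $t$ is

$$\varphi(t)\sum_l\mathbf P\{g\cdot(w_j-\rho_{jl}w_l)<(1-\rho_{jl})t\ \text{ for all }j\ne l\}.$$

The sum is nondecreasing in $t$, so for $t>0$ the density at $t$ is at least that at $-t$. Consequently, for an independent symmetric scalar $s$,

$$\mathbf P\{s+\max_lg\cdot w_l\le0\}\ge\mathbf P\{\max_lg\cdot w_l\le0\}.\tag{4}$$

Repetitions among the $w_l$ do not affect (4).

For a finite set $\mathcal N$ of unit vectors, consider

$$-\log\sum_{w\in\mathcal N}\exp\big(-\beta\,\#\{\alpha:s^\alpha+g^\alpha\cdot w\le0\}\big).$$

Fix $\alpha$. Let $\langle\cdot\rangle$ be the average over $\mathcal N$ weighted by the factors of the other rows, and let $\chi(w)$ indicate that $s^\alpha+g^\alpha\cdot w\le0$. Row $\alpha$ enters only through the additive term

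$$-\log\big(1-(1-e^{-\beta})\langle\chi\rangle\big)=\sum_{k\ge1}\frac{(1-e^{-\beta})^k}{k}\langle\chi\rangle^k.$$

Write $\langle\chi\rangle^k$ as an average over $k$ independent choices of $w$. By (4), its expectation does not increase when $s^\alpha$ is replaced by $0$.

Make this replacement for each $\alpha$ in turn, divide by $\beta m$, and let $\beta\to\infty$. Then let $\mathcal N$ increase to a dense set. The minimum defining $L_0$ is attained on an open set, so bounded convergence finishes the proof. ∎

### B. Binary Inputs

Call a unit vector in $\mathbb R^N$ *flat* if all its coordinates are at most $N^{-2/5}$ in magnitude. For flat weights, Lindeberg's method applies in the manner of [10]. We prove the form that we need.

*Lemma 3.5:* Fix $K$ and $C_0$. Let $f_1,\dots,f_m:\mathbb R^K\to[0,\infty)$ be $C^3$ functions with $f_\alpha(0)\le C_0$, whose partial derivatives of orders one to three are bounded by $C_0\sqrt{1+f_\alpha}$. Put

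$$Q(X)=\min_{w_1,\dots,w_K\text{ flat}}\frac1m\sum_\alpha f_\alpha(x^\alpha\cdot w_1,\dots,x^\alpha\cdot w_K).$$

For a sign matrix $Z$ and a Gaussian matrix $G$, we have $\mathbf EQ(Z)-\mathbf EQ(G)\to0$, uniformly in the $f_\alpha$.

*Proof:* The function $\sqrt{1+f_\alpha}$ is Lipschitz. Hence $f_\alpha(x)\le C(1+|x|^2)$ and $|\nabla f_\alpha(x)|\le C(1+|x|)$.

Take an $r$-net of the flat vectors, consisting of at most $(3/r)^N$ of them. Let

$$F(X)=-\frac1{\beta m}\log\sum e^{-\beta\sum_\alpha f_\alpha},$$

where the outer sum is over $K$-tuples from the net. Then

$$|F(X)-Q(X)|\le Cr\Big(1+\frac{\|X\|^2}m\Big)+\frac{KN\log(3/r)}{\beta m}.\tag{5}$$

Regard $F$ as a function of one entry $t=x_j^\alpha$. Each differentiation brings down a coordinate of a flat vector. Therefore

$$|F'''(t)|\le C_\beta\,m^{-1}N^{-6/5}\big\langle(1+f_\alpha)^{3/2}\big\rangle,$$

where the average has weights proportional to $e^{-\beta\sum f_\alpha}$. An increasing and a decreasing function of $f_\alpha$ are negatively correlated. Deleting the factor $e^{-\beta f_\alpha}$ from the weights can thus only increase this average.

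After that deletion the weights do not involve row $\alpha$. The average is then at most $C(1+|t|^3+Y)$, where $Y$ does not depend on $t$. Moreover $\mathbf EY\le C$ whenever the other entries are independent signs or Gaussians.

Signs and Gaussians have the same first two moments. By Taylor's formula, exchanging one entry changes $\mathbf EF$ by $O(m^{-1}N^{-6/5})$. Exchanging all entries changes it by $O(N^{-1/5})$. In (5), let $N\to\infty$, then $\beta\to\infty$, then $r\to0$. ∎

For arbitrary weights we separate the largest coordinates from the rest, a familiar device for threshold functions [16]. The largest coordinates will act as symmetric offsets. For $\ell:\mathbb R\to[0,1]$ and an $m\times n$ Gaussian matrix $G$ with $m=\lfloor an\rfloor$, put

$$\Lambda(\ell)=\liminf_{n\to\infty}\ \inf_\nu\ \mathbf E\min_{|w|=1}\frac1m\sum_\alpha\ell(s^\alpha+g^\alpha\cdot w).$$

Here the $s^\alpha$ are drawn from a symmetric law $\nu$, independently of each other and of $G$.

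*Lemma 3.6:* Let $\ell:\mathbb R\to[0,1]$ be nonincreasing, with three bounded continuous derivatives, and let $\theta>0$. There are $\gamma\in(0,1/2)$ and $c>0$ such that the following holds for large $n$ and $k=\lceil\gamma n\rceil$. For each $k$-set $J\subset[n]$, an $m\times n$ sign matrix $Z$ has both properties below, except with probability $e^{-cn}/\binom nk$.

1. For every $w$ such that $w_{J^c}$ is a flat unit vector, $\frac1m\sum_\alpha\ell(z^\alpha\cdot w)\ge\Lambda(\ell)-\theta$.
2. For every $w$ with $|w_{J^c}|<n^{2/5}\min_{j\in J}|w_j|$, at least $(1/2-\theta)m$ indices satisfy $z^\alpha\cdot w<0$.

*Remark:* We call such a matrix *$J$-typical*. Suppose that $w$ has no zero coordinate and that $J$ indexes its $k$ largest coordinates in magnitude. Scale $w$ so that $|w_{J^c}|=1$. If $w_{J^c}$ is not flat, then $\min_{j\in J}|w_j|>n^{-2/5}$. One of the two cases therefore always applies.

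*Proof:* Let $\theta'=\theta/5$. Discarding probability $e^{-n}$, assume $\|Z\|\le C\sqrt m$. For every $v$ and $t>0$ we then have

$$\frac1m\#\{\alpha:|z^\alpha_{J^c}\cdot v|>t\}\le\frac{C^2|v|^2}{t^2}.\tag{6}$$

Put $R=C/\sqrt{\theta'}$. The function $\ell$ is Lipschitz and has limits at $\pm\infty$. So there is an odd nondecreasing function $q$, with finitely many values, such that

$$|\ell(h+t)-\ell(q(h)+t)|\le\theta'\qquad(h\in\mathbb R,\ |t|\le R).$$

This $q$ does not depend on $\gamma$. Associate with $w_J$ the vector $h$ with components $h^\alpha=q(z_J^\alpha\cdot w_J)$. It is determined by the position of $w_J$ relative to $O(m)$ hyperplanes in $\mathbb R^k$. Given the columns in $J$, there are thus at most $(C'm/k)^k$ possible vectors $h$.

We next use the Vapnik–Chervonenkis inequality [17]. The empirical frequencies of all halfspaces in $\mathbb R^k$, for the sample $z_J^1,\dots,z_J^m$, are within $\theta''$ of their probabilities, except with probability

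$$4\big(2em/(k+1)\big)^{k+1}e^{-m\theta''^2/8}.$$

Choose $\theta''\le\theta'$ small in terms of $q$ and $\theta'$. Outside this exceptional event, the empirical law of every $h$ is within $\theta'$ in total variation of the law $\nu$ of $q(z_J\cdot w_J)$, where $z_J$ is uniform. This $\nu$ is symmetric.

Condition on such columns in $J$, fix one $h$, and let

$$Q_h=\min_{v\text{ flat}}\frac1m\sum_\alpha\ell(h^\alpha+z^\alpha_{J^c}\cdot v).$$

Apply Lemma 3.5, and then enlarge the set of weights to the whole sphere of $\mathbb R^n$. This gives

$$\mathbf EQ_h\ge\mathbf E\min_{|w|=1}\frac1m\sum_\alpha\ell(h^\alpha+g^\alpha\cdot w)-o(1).$$

The expectation on the right is invariant under permutations of $h$, and it changes by at most $1/m$ when one $h^\alpha$ changes. After a permutation, an independent sample from $\nu$ differs from $h$ in at most $(\theta'+o(1))m$ places on average. Hence $\mathbf EQ_h\ge\Lambda(\ell)-\theta'-o(1)$.

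By McDiarmid's inequality, $Q_h\ge\Lambda(\ell)-3\theta'$ except with probability $e^{-2m\theta'^2}$. If this holds for every $h$, then (6) with $t=R$ and the choice of $q$ give property 1.

For property 2, let $b=\min_{j\in J}|w_j|$ and $t=bn^{9/20}$. The Littlewood–Offord inequality of Erdős [18] gives

$$\mathbf P\{|z_J\cdot w_J|\le t\}\le C(1+t/b)/\sqrt k=o(1).$$

By symmetry and the estimate for halfspaces, a fraction at least $1/2-\theta'-o(1)$ of the rows satisfy $z_J^\alpha\cdot w_J<-t$. By (6), only a fraction $O(n^{-1/10})$ satisfy $|z_{J^c}^\alpha\cdot w_{J^c}|>t$. This gives property 2.

Finally, the total exceptional probability times $\binom nk$ is at most $\exp\{-c_1n+C_1\gamma\log(1/\gamma)n\}$ for large $n$, where $c_1,C_1$ do not depend on $\gamma$. Take $\gamma$ small. ∎

### C. Spreading the Errors

The next lemma will show that a neuron trained with a little noise favors no direction, once its labels are averaged out. Hermite expansions are used for a related purpose in [19]. The trace calculation is the usual one for graph matrices [20].

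*Lemma 3.7:* Let $M_0$ map $m\times N$ matrices to positive semidefinite $N\times N$ matrices of trace one. Suppose that

$$M_0(\Pi'X\Pi)=\Pi^TM_0(X)\Pi$$

for all signed permutation matrices $\Pi,\Pi'$, and that $\mathbf E\sum_jM_0(G)_{jj}^2\to0$. Fix $0<\rho<1$ and put $M(X)=\mathbf EM_0(\rho X+\sqrt{1-\rho^2}\,G')$, the average being over a Gaussian matrix $G'$. Then $\mathbf E\|M(G)\|_F^2\to0$.

*Proof:* Expand $M_0(X)_{jk}=\sum_\Gamma c_{jk}(\Gamma)h_\Gamma(X)$ in orthonormal products of Hermite polynomials. View the multi-index $\Gamma$ as a bipartite multigraph on the rows and columns, with $|\Gamma|$ edges and with isolated vertices discarded. Then

$$\mathbf E\|M(G)\|_F^2=\sum_{j,k,\Gamma}\rho^{2|\Gamma|}c_{jk}(\Gamma)^2.$$

The terms with $j=k$ contribute $o(1)$. Since $\|M_0\|_F\le1$, those with $|\Gamma|>d$ contribute at most $\rho^{2d}$. It remains to treat $j\ne k$ and $|\Gamma|\le d$, for fixed $d$.

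By the sign symmetries, $c_{jk}(\Gamma)=0$ unless columns $j$ and $k$ are exactly the vertices of odd degree. Those two vertices are then joined by a path in $\Gamma$. Under permutations of rows and columns, such triples $(\Gamma,j,k)$ fall into a bounded number of orbits, and the coefficient is constant on each orbit.

Fix an orbit $\mathcal O$, with coefficient $c_{\mathcal O}$, whose graphs have $v$ vertices. Then $|\mathcal O|\ge cN^v$. Define the matrix $R$ by $R_{jk}=\sum_{\Gamma:(\Gamma,j,k)\in\mathcal O}h_\Gamma(G)$. Since $M_0$ is positive semidefinite with trace one,

$$|c_{\mathcal O}|\,|\mathcal O|=|\mathbf E\operatorname{tr}(M_0R)|\le\mathbf E\|R\|.\tag{7}$$

Now $\mathbf E\|R\|^4\le\mathbf E\operatorname{tr}(RR^TRR^T)$. The right side is a sum of bounded terms $\mathbf E[h_{\Gamma_1}h_{\Gamma_2}h_{\Gamma_3}h_{\Gamma_4}]$, where the odd vertices of $\Gamma_l$ are $j_l$ and $j_{l+1}$, with $j_5=j_1$. In a nonzero term, every edge present occurs in at least two of the four graphs. The same is then true of every vertex, so there are at most $2v$ vertices in all.

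Suppose there are exactly $2v$. Then every vertex lies in exactly two graphs. In particular $j_1$ lies only in $\Gamma_1$ and $\Gamma_4$. Follow a path in $\Gamma_1$ from $j_1$ to $j_2$. Its first edge must also lie in $\Gamma_4$, so its next vertex lies only in $\Gamma_1$ and $\Gamma_4$. Continuing in this way, we find $j_2$ in $\Gamma_4$. But $j_2$ also lies in $\Gamma_1$ and $\Gamma_2$, a contradiction.

Hence $\mathbf E\|R\|^4=O(N^{2v-1})$. By (7), the contribution of the orbit is at most $c_{\mathcal O}^2|\mathcal O|=O(N^{-1/2})$. ∎

We can now construct nearly optimal neurons that share their inputs and yet err almost independently.

*Lemma 3.8:* Let $\epsilon_1>\mu(a)$. There are $\eta\in(0,1)$ and $C_1$ such that the following holds for every fixed $K$ and all large $N$. Let $G$ be Gaussian, and let $D_1,\dots,D_K$ be $m\times m$ diagonal matrices of independent uniform signs, independent of $G$. On a larger probability space there are unit vectors $w_i\in\mathbb R^N$ and vectors $y_i\in\mathbb R^m$, $i\in[K]$, such that:

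1. each $w_i$ is uniform on the sphere;
2. $\mathbf P\{y_i^\alpha<\eta\}\le\epsilon_1$ and $\mathbf E(y_i^\alpha)^4\le C_1$ for all $i,\alpha$;
3. the sets $S_i=\{\alpha:y_i^\alpha<\eta\}$ are independent;
4. $\mathbf E|D_iGw_i-y_i|^2=o(m)$.

*Proof:* We first define a training rule for one neuron. Choose $\epsilon_0\in(\mu(a),\epsilon_1)$. By (2), we can fix $\beta$ so that the quantity (3) satisfies $\mathbf EF_\beta\le\epsilon_0$ for large $N$. For a matrix $Y$, let $\pi_Y$ be the probability on the sphere with density proportional to $\exp\{-\beta\sum_\alpha\ell_\beta((Yw)_\alpha)\}$.

Let $Y$ be Gaussian and draw $w$ from $\pi_Y$. By rotation invariance, $w$ is uniform. Also

$$\mathbf E\ell_\beta((Yw)_\alpha)\le\epsilon_0,\qquad\mathbf E(Yw)_\alpha^4\le3e^\beta.\tag{8}$$

The first bound holds because the rows are exchangeable, and $F_\beta$ is the mean loss under $\pi_Y$ plus a nonnegative entropy term. The second holds because $\pi_Y$ is at most $e^\beta$ times the corresponding measure without row $\alpha$, which is independent of that row.

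Given inputs $X$ and labels $D$, the rule forms

$$Y=D\big(\rho X+\sqrt{1-\rho^2}\,G'\big)$$

with a fresh Gaussian $G'$, draws $w$ from $\pi_Y$, and sets $y=DXw$.

Suppose that $X$ is Gaussian and that $D$ is uniform and independent of $X$. Then $Y$ is Gaussian, and $DX=\rho Y+\sqrt{1-\rho^2}\,G''$ with $G''$ Gaussian and independent of $(Y,w)$. By (8), $\mathbf E(y^\alpha)^4\le C_1$ and

$$(1-\beta\eta)\,\mathbf P\{y^\alpha<\eta\}\le\mathbf E\ell_\beta(y^\alpha)\le\epsilon_0+\beta\Big[(1-\rho)(3e^\beta)^{1/4}+\sqrt{1-\rho^2}\Big].$$

Fix $\rho$ near $1$ and $\eta$ near $0$ so that $\mathbf P\{y^\alpha<\eta\}\le\epsilon_1$.

The map $M_0(X)=\mathbf E_D\int ww^Td\pi_{DX}(w)$ has the symmetries required in Lemma 3.7. It also satisfies $\mathbf E\sum_j(M_0)_{jj}^2\le\mathbf E\sum_jw_j^4\le3/N$. Its smoothed version is $M(X)=\mathbf E[ww^T\mid X]$. Therefore

$$\mathbf E\|M(X)\|_F^4\le\mathbf E\|M(X)\|_F^2\to0.\tag{9}$$

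We now treat the neurons in order. Suppose that $S=(S_1,\dots,S_{i-1})$ has been constructed without using $D_i,\dots,D_K$. Given a value of $S$ of probability $p$, the law of $G$ has density at most $1/p$ with respect to the Gaussian law.

Talagrand's transportation inequality [21] states that a law of relative entropy $\mathcal H$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2\mathcal H$. Apply it for each value of $S$, using fresh randomness. Since $S$ takes at most $2^{Km}$ values, we obtain a Gaussian matrix $X_i$, *independent of $S$*, for which $\Delta=G-X_i$ satisfies

$$\mathbf E\|\Delta\|_F^2\le2Km\log2.$$

Apply the rule to $(X_i,D_i)$ to obtain $w_i$ and $y_i$. Properties 1 and 2 hold. The set $S_i$ is independent of $S$, which gives property 3.

The labels $D_i$ and the randomness of the rule are independent of $(G,X_i)$. Hence

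$$\mathbf E|D_iGw_i-y_i|^2=\mathbf E\operatorname{tr}\big(\Delta^T\Delta\,M(X_i)\big)\le\mathbf E\big[\|\Delta\|_F\,\|\Delta\|\,\|M(X_i)\|_F\big].$$

We have $\mathbf E\|\Delta\|^4=O(m^2)$, because $G$ and $X_i$ are both Gaussian. Hölder's inequality with exponents $2,4,4$, together with (9), gives property 4. ∎

The next lemma turns a bound on the average memory into a bound on every memory. It is a vector-valued, zero-diagonal form of Kashin's representation; compare [22].

*Lemma 3.9:* Let $m=\lfloor an\rfloor$. There is $C_2=C_2(a)$ such that, with probability tending to one, the memories have the following property. For all $r^1,\dots,r^m\in\mathbb R^n$, some zero-diagonal $V$ satisfies

$$\max_\alpha|r^\alpha-Vu^\alpha|^2\le\frac{C_2}m\sum_\alpha|r^\alpha|^2.$$

*Proof:* Let $U_i$ be the matrix with rows $u^\alpha$ and with column $i$ deleted. Let $k=\lceil\gamma m\rceil$ for a small $\gamma=\gamma(a)>0$. By the singular value estimate and a union bound, the following holds for all $i$ with probability tending to one:

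$$\|U_i\|\le C\sqrt n,\qquad|U_i^Tx|\ge\tfrac12\sqrt n\,|x|\ \text{ whenever $x$ has at most $k$ nonzero entries}.$$

By duality, $\min_V\max_\alpha|r^\alpha-Vu^\alpha|$ is the maximum of $\sum_\alpha\xi^\alpha\cdot r^\alpha$ over the $m\times n$ matrices $\xi$ whose rows $\xi^\alpha$ and columns $\xi_i$ satisfy

$$\sum_\alpha|\xi^\alpha|\le1,\qquad U_i^T\xi_i=0\quad(i\in[n]).$$

Write $\xi=\xi'+\xi''$, where $\xi'$ retains the $k$ rows of largest norm. Every other row has norm at most $1/k$, so $\|\xi''\|_F^2\le1/k$. Moreover,

$$\tfrac12\sqrt n\,|\xi_i'|\le|U_i^T\xi_i'|=|U_i^T\xi_i''|\le C\sqrt n\,|\xi_i''|.$$

Squaring and summing over $i$ gives $\|\xi\|_F^2\le(1+4C^2)/k$. The Cauchy–Schwarz inequality finishes the proof. ∎

### D. Noisy Inputs

The last two lemmas are needed only for confinement. Call a pair $(y,t)$ of real random variables *$a'$-admissible* if $\mathbf Et^2\le1/a'$ and $y$ is distributed as a standard normal variable plus an independent symmetric variable. The two members of the pair may be dependent.

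The following is a version, with offsets, of the Wasserstein bound for Gaussian projections in [24].

*Lemma 3.10:* Let $\ell:\mathbb R\to[0,1]$ be continuous and nonincreasing, and let $0<a'<a$. Then $\Lambda(\ell)\ge\inf\mathbf E\ell(y+t)$, where the infimum is over $a'$-admissible pairs.

*Proof:* Let $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ be independent standard Gaussian vectors. For deterministic $\psi$, and $w,\xi$ ranging over unit vectors, Gordon's comparison theorem [23] gives

$$\mathbf E\sup_{w,x}\min_\xi\,[\xi^TGw+\psi(x,\xi)]\le\mathbf E\sup_{w,x}\min_\xi\,[\xi\cdot g+w\cdot g'+\psi(x,\xi)].$$

A $1$-Lipschitz function $f$ on $\mathbb R^m$ satisfies $f(v)=\sup_x\min_\xi[f(x)+\xi\cdot(v-x)]$. Hence

$$\mathbf E\max_{|w|=1}f(Gw)\le\mathbf Ef(g)+\sqrt n.\tag{10}$$

Given the offsets, let $A$ be the set of $x\in\mathbb R^m$ for which the empirical distribution function of the $s^\alpha+x^\alpha$ is uniformly within $m^{-1/4}$ of that of $\nu*N(0,1)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $A$ has Gaussian measure at least $1/2$ with probability $1-o(1)$, uniformly in $\nu$.

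In that case take $f=\operatorname{dist}(\cdot,A)$, so that $\mathbf Ef(g)\le C$. By (10) and Gaussian concentration, with probability $1-o(1)$ every $Gw$ lies within $\sqrt n+n^{1/4}\le\sqrt{m/a'}$ of some $x\in A$.

For such $w$ and $x$, draw $\alpha$ uniformly and put $t=g^\alpha\cdot w-x^\alpha$. A quantile coupling, shifted by $m^{-1/4}$, gives $y$ with law $\nu*N(0,1)$ such that $y\ge s^\alpha+x^\alpha$ except with probability $m^{-1/4}$. The pair $(y,t)$ is $a'$-admissible, and

$$\frac1m\sum_\alpha\ell(s^\alpha+g^\alpha\cdot w)\ge\mathbf E\ell(y+t)-m^{-1/4}.\qquad∎$$

For $0<\epsilon<1/2$, set $\delta=1-2\epsilon$ and $\sigma=\sqrt{1-\delta^2}/\delta$, and define

$$b_\epsilon=\begin{cases}\dfrac{2(1+1.05\sigma^2)}{1+0.55\sigma-0.21\sigma^2},&\sigma<2/5,\\[3mm]\dfrac1{\sigma^2\,[\Phi^{-1}(1-\epsilon)]^2},&\sigma\ge2/5.\end{cases}\tag{11}$$

*Lemma 3.11:* We have $b_\epsilon<2$. If $a>b_\epsilon$ and $\ell(x)=\Phi(-x/\sigma)$, then $\Lambda(\ell)>\epsilon$.

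*Proof:* For $\sigma<2/5$, the inequality $b_\epsilon<2$ reduces to $1.26\sigma<0.55$. For $\sigma\ge2/5$, put $r=1/\sigma$. The inequality then reads

$$f(r)=\frac r{\sqrt{1+r^2}}-\operatorname{erf}(r/2)>0\qquad(0<r\le5/2).$$

The derivative $f'$ has the sign of $r^2/4-\frac32\log(1+r^2)+\frac12\log\pi$. This expression is convex in $r^2$, positive at $r=0$ and negative at $r=5/2$. So $f$ first increases and then decreases. Since $f(0)=0$ and $f(5/2)>0.928-0.923$, the first assertion follows.

Now fix $a'\in(b_\epsilon,a)$ and suppose that $\Lambda(\ell)\le\epsilon$. By Lemma 3.10, for each $\theta>0$ some $a'$-admissible pair has $\mathbf E\ell(y+t)\le\epsilon+\theta$. We may replace $t$ by $|t|$.

Let $x=|y|$. Given $x$, draw $t_1$ and $t_2$ from the laws of $t$ given $y=x$ and $y=-x$, respectively. Put

$$p=\Phi\Big(\frac{x+t_1}\sigma\Big)-\Phi\Big(\frac{x-t_2}\sigma\Big).$$

Since $y$ is symmetric,

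$$\mathbf Ep=1-2\mathbf E\ell(y+t)\ge\delta-2\theta,\qquad\mathbf E(t_1^2+t_2^2)\le2/a'.\tag{12}$$

Suppose first that $\sigma\ge2/5$. Among intervals of a given length, the centered one has the largest Gaussian measure. Thus $p\le2\Phi((t_1+t_2)/2\sigma)-1$. The concavity of $\Phi$ on $[0,\infty)$ and (12) give

$$\delta-2\theta\le2\Phi\big(1/(\sigma\sqrt{a'})\big)-1.$$

Letting $\theta\to0$ yields $a'\le b_\epsilon$, a contradiction.

Suppose next that $\sigma<2/5$. Then $\delta>0.928$, and so

$$\frac1{2\delta-1}-1=\frac{2\delta^2}{2\delta^2+\delta-1}\,\sigma^2<1.05\sigma^2.$$

Hence $\tau=1/(1+1.05\sigma^2)$ satisfies $0.856<\tau<2\delta-1$. For small $\theta$, (12) lets us scale $(2p-1)_+$ down to a variable $\chi\in[0,1]$ with $\mathbf E\chi=\tau$.

Where $\chi>0$, we have $\Phi((t_2-x)/\sigma)\ge p\ge(1+\chi)/2$. Since $\varphi\le1/\sqrt{2\pi}$, this gives $t_2\ge x+\sqrt{\pi/2}\,\sigma\chi$ there. Also $x$ stochastically dominates the modulus of a standard normal variable $g$, so we may assume $x\ge|g|$. Therefore

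$$t_2^2\ge\chi Y+\frac\pi2\sigma^2\chi^2,\qquad Y=g^2+\sqrt{2\pi}\,\sigma|g|.$$

The variable $Y$ has mean $1+2\sigma$ and standard deviation at most $\sqrt2+\sigma\sqrt{2\pi-4}$. The variance of $\chi$ is at most $\tau(1-\tau)=1.05\sigma^2\tau^2$. Bounding the covariance by the product of the standard deviations, we get

$$\frac2{a'}\ge\tau\Big[1+2\sigma-\sqrt{1.05}\,\sigma\big(\sqrt2+\sigma\sqrt{2\pi-4}\big)+\frac\pi2\tau\sigma^2\Big]\ge\tau(1+0.55\sigma-0.21\sigma^2)=\frac2{b_\epsilon}.$$

This is again a contradiction. ∎

## IV. Error Tolerance: Capacities

### A. Exhaustive Error Protocol

For $0\le\epsilon<1/2$, let $a_\epsilon$ be the unique $a\ge2$ with $\mu(a)=\epsilon$, where $\mu$ is given by (2).

*Theorem 4.1:* For every fixed $0\le\epsilon<1/2$, the sequence $a_\epsilon n$ is a capacity function for $\mathcal E_\epsilon(n,m)$.

*Proof:* The case $\epsilon=0$ is [1, Corollary 4.2]. Let $\epsilon>0$ and $m=\lfloor an\rfloor$.

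*Lower capacity.* Let $a<a_\epsilon$, and choose $\mu(a)<\epsilon_1<\epsilon_2<\epsilon$. Take $\eta$ and $C_1$ from Lemma 3.8. Fix a large $K$ and put $N=n-K$. We first design a group of $K$ neurons, then assemble the groups, and finally apply Lemma 3.9.

Let $A\subset\mathbb R^K$ be the closed set of vectors with at most $\epsilon_2K$ coordinates below $\eta$, and let $d=\operatorname{dist}(\cdot,A)$. In the notation of Lemma 3.8, put $y^\alpha=(y_1^\alpha,\dots,y_K^\alpha)$. Properties 2 and 3 and Hoeffding's inequality give

$$\mathbf P\{y^\alpha\notin A\}\le e^{-2(\epsilon_2-\epsilon_1)^2K}.$$

Also $d(y^\alpha)^2\le\sum_i(y_i^\alpha-\eta)^2$. By the fourth moment bound and the Cauchy–Schwarz inequality, for large $K$,

$$\mathbf Ed(y^\alpha)^2\le(1+C_1^{1/4})^2Ke^{-(\epsilon_2-\epsilon_1)^2K}\le1.\tag{13}$$

Let $\tilde d$ be the convolution of $d$ with a smooth probability density supported in the unit ball. Then $|\tilde d-d|\le1$, and the derivatives of $\tilde d$ of orders one to three are bounded. Given the labels, the functions

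$$f_\alpha(x)=\tilde d\big((D_1)_{\alpha\alpha}x_1,\dots,(D_K)_{\alpha\alpha}x_K\big)^2$$

therefore satisfy the hypotheses of Lemma 3.5.

The vectors $w_i$ of Lemma 3.8 are uniform, so they are all flat with probability $1-o(1)$. The remaining event contributes $o(1)$ to $\mathbf EQ(G)$, because $Q(G)\le C(1+\|G\|^2/m)$. Now use

$$\tilde d(x)^2\le3\big[1+d(y)^2+|x-y|^2\big],$$

together with (13) and property 4. This gives $\mathbf EQ(G)\le6+o(1)$. By Lemma 3.5, $\mathbf EQ(Z)\le7$ for large $n$, where $Z$ is a sign matrix independent of the labels. Since $d^2\le2\tilde d^2+2$,

$$\mathbf E\min_{w_1,\dots,w_K\text{ flat}}\frac1m\sum_\alpha d\big((D_1Zw_1)_\alpha,\dots,(D_KZw_K)_\alpha\big)^2\le16.\tag{14}$$

Divide the neurons into $\lfloor n/K\rfloor$ groups of size $K$, and give zero weights to those left over. Let each group draw its inputs from the $n-K$ neurons outside it. The group's own memory components are its labels, and they are independent of its inputs. So (14) applies to each group. No independence between groups is needed.

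Let $W$ collect the minimizing weights. It has zero diagonal. Define targets $t^\alpha\in\mathbb R^n$ as follows. On each group, let $(u_i^\alpha t_i^\alpha)_i$ be a point of $A$ nearest to $(u_i^\alpha(Wu^\alpha)_i)_i$. For a neuron left over, let $u_i^\alpha t_i^\alpha=\eta$. Then, for *every* $\alpha$, we have $u_i^\alpha t_i^\alpha\ge\eta$ for all but at most $\epsilon_2n$ indices $i$. The residuals $r^\alpha=t^\alpha-Wu^\alpha$ satisfy

$$\mathbf E\frac1m\sum_\alpha|r^\alpha|^2\le\frac{16n}K+K.\tag{15}$$

Take $V$ from Lemma 3.9 and use the weights $W+V$. If $u_i^\alpha t_i^\alpha\ge\eta$ and neuron $i$ errs on $u^\alpha$, then $|(r^\alpha-Vu^\alpha)_i|\ge\eta$. Every memory is therefore recalled with at most

$$\epsilon_2n+\frac{C_2}{\eta^2m}\sum_\alpha|r^\alpha|^2$$

errors. By (15) and Markov's inequality,

$$\liminf_{n\to\infty}\mathbf P\{\mathcal E_\epsilon(n,m)\}\ge1-\frac{16C_2}{K\eta^2(\epsilon-\epsilon_2)}.$$

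Neither $\eta$ nor $C_2$ depends on $K$. Letting $K\to\infty$ shows that the probability tends to one.

*Upper capacity.* Let $a>a_\epsilon$, so that $\mu(a)>\epsilon$. Take a smooth nonincreasing $\ell$ that equals $1$ on $(-\infty,-\eta]$ and $0$ on $[0,\infty)$. For small $\eta$, Lemmas 3.2 and 3.4 give

$$\Lambda(\ell)\ge\mu(a)-\sqrt{(2+1/a)\eta}>\epsilon.$$

Choose $\theta>0$ with $\min\{\Lambda(\ell),1/2\}-\theta>\epsilon$. By Lemma 3.6, with probability at least $1-ne^{-cn}$ every $Z_i$ is $J$-typical for every $k$-set $J$.

On this event take any $W$, and apply the remark after Lemma 3.6 to a vector representing neuron $i$. In either case the neuron errs on more than $\epsilon m$ memories. The network thus makes more than $\epsilon mn$ errors in all, and $\mathcal E_\epsilon(n,m)$ fails. ∎

Since $\mu$ is strictly increasing on $[2,\infty)$, the theorem can also be stated at a fixed load.

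*Corollary 4.2:* If $m/n\to a$, then, in probability,

$$\min_W\max_{\alpha\in[m]}\frac1n\#\{i:T_W(u^\alpha)_i\ne u_i^\alpha\}\ \longrightarrow\ \mu(a).$$

*Remarks:* Every bound for one Gaussian neuron now holds for the binary network. The outer-product choice $w\propto\sum_\alpha g^\alpha$ gives $\mu(a)\le\Phi(-1/\sqrt a)$. Together with the Gardner–Derrida bound proved in [7], this yields

$$\frac1{x^2}\le a_\epsilon\le\Big(\int_0^xt^2\varphi(t)\,dt\Big)^{-1},\qquad x=\Phi^{-1}(1-\epsilon).$$

Neither function in (1) is thus the capacity in general. As $\epsilon\to0$ we have $a_\epsilon-2=O(\epsilon\log(1/\epsilon))$, whereas the upper constant in (1) exceeds $2$ by order $\sqrt{\epsilon\log(1/\epsilon)}$. As $\epsilon\to1/2$ we have $a_\epsilon\ge(2/\pi-o(1))(1-2\epsilon)^{-2}$, which is of larger order than the lower constant in (1).

The last estimate also corrects a remark in [1]. The function $\kappa_\epsilon$ is said there to stay below about $505$, but it is unbounded. In particular, $1010n/(1-2\epsilon)$ is not an upper capacity function for $\mathcal E_\epsilon$ when $\epsilon$ is close to $1/2$. Theorem 4.4 of [1] itself is unaffected. The conclusion drawn from it about confinement is also true, in the much stronger form that follows.

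### B. Confinement

*Theorem 4.3:* For every fixed $0<\epsilon<1/2$, the sequence $b_\epsilon n$, with $b_\epsilon<2$ given by (11), is an upper capacity function for $\mathcal C_\epsilon(n,m)$.

*Proof:* Let $a>b_\epsilon$, $m=\lfloor an\rfloor$ and $\ell(x)=\Phi(-x/\sigma)$. By Lemma 3.11 there is $\theta>0$ with

$$\epsilon'=\min\{\Lambda(\ell),1/2\}-\theta>\epsilon.$$

Form probes $\tilde u^\alpha$ by reversing each component of $u^\alpha$ independently with probability $\epsilon_n=\epsilon-n^{-1/3}$. Put $\delta_n=1-2\epsilon_n$. Each probe lies in $B(u^\alpha,\epsilon n)$ with probability $1-o(1)$. So, for fixed memories, any confining $W$ satisfies

$$\frac1{mn}\sum_{i,\alpha}\mathbf P\{T_W(\tilde u^\alpha)_i\ne u_i^\alpha\}\le\epsilon+o(1).\tag{16}$$

Let $\tilde Z_i$ have the rows $\tilde z^\alpha=u_i^\alpha(\tilde u^\alpha)^{(i)}$. Let $Z_{i,J}$ take its columns in $J$ from $\tilde Z_i$ and its other columns from $Z_i$. Both are sign matrices. Let $\mathcal G$ be the event that $\tilde Z_i$ and $Z_{i,J}$ are $J$-typical for all $i$ and all $k$-sets $J$. By Lemma 3.6, $\mathbf P(\mathcal G)\ge1-2ne^{-cn}$. With probability $1-o(1)$, the memories are therefore such that $\mathcal G$ has conditional probability at least $1-1/n$.

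Fix such memories, any $W$, and any $i$. Let $w$ represent neuron $i$, let $J$ index its $k$ largest coordinates, and scale so that $|w_{J^c}|=1$. These choices do not depend on the probes. The neuron errs on probe $\alpha$ exactly when $\tilde z^\alpha\cdot w<0$.

If $w_{J^c}$ is not flat, property 2 of $\tilde Z_i$ shows that, on $\mathcal G$, the neuron errs on at least $\epsilon'm$ probes.

If $w_{J^c}$ is flat, condition also on the reversals in the columns $J$. The sum $\tilde z^\alpha_{J^c}\cdot w_{J^c}$ has independent terms of size $O(n^{-2/5})$. Its mean is $\delta_n\,z^\alpha_{J^c}\cdot w_{J^c}+o(1)$ and its variance is $1-\delta_n^2+o(1)$. The error terms account for the constant component, which is never reversed. By the Berry–Esseen inequality, the conditional probability of an error on probe $\alpha$ is

$$\ell\big(\tilde z_J^\alpha\cdot w_J/\delta_n+z_{J^c}^\alpha\cdot w_{J^c}\big)+o(1),$$

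uniformly in all the choices made. Apply property 1 of $Z_{i,J}$ to the vector $(w_J/\delta_n,\,w_{J^c})$. On $\mathcal G$, the average of these conditional probabilities over $\alpha$ is at least $\epsilon'-o(1)$.

In both cases, averaging over the probes shows that neuron $i$ has an expected fraction of errors at least $\epsilon'-o(1)$. This holds uniformly in $i$ and $W$, so (16) fails for every $W$ when $n$ is large. Hence $\mathbf P\{\mathcal C_\epsilon(n,m)\}\to0$. ∎

At $\epsilon=0$, confinement means that the memories are fixed points, and the capacity is $2n$ by [1]. This gives the following.

*Corollary 4.4:* For every $0\le\epsilon<1/2$, the sequence $2n$ is an upper capacity function for $\mathcal C_\epsilon(n,m)$. No smaller constant serves for the whole of this range.

*Remark:* Formula (11) gives $b_\epsilon=2-(2.2+o(1))\sqrt\epsilon$ as $\epsilon\to0$, and $b_{0.1}<1.09$. As $\epsilon\to1/2$ it gives $b_\epsilon\to2/\pi$, the constant found by Derrida, Gardner and Zippelius [25] for the extremely diluted outer-product network.

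## V. Extensions

Suppose that each neuron is allowed a real threshold. A threshold is a weight on the constant component introduced in Section II-A, and the upper capacity proofs placed no restriction on that weight. Theorems 4.1 and 4.3 therefore hold unchanged.

Suppose next that $T_W(u^\alpha)$ must lie within distance $\epsilon n$ of an associated memory $\hat u^\alpha$, where the $\hat u^\alpha$ are uniform and independent of each other and of the $u^\alpha$. The proof of Theorem 4.1 uses the labels of a neuron, or of a group, only as uniform signs independent of its inputs. Replacing the labels $u_i^\alpha$ by $\hat u_i^\alpha$ thus proves the following.

*Theorem 5.1:* For $0<\epsilon<1/2$, the sequence $a_\epsilon n$ is a capacity function for the hetero-associative exhaustive error protocol, with or without thresholds.

## VI. Conclusions

The value of error tolerance depends on where recall may begin. If it begins at the memory itself, the capacity is exactly $a_\epsilon n$. Binary inputs, and a separate limit on the errors in each memory, leave the capacity equal to that of one Gaussian neuron. If every tolerated state must lead to another tolerated state, the capacity is at most $b_\epsilon n<2n$, so tolerance brings a loss.

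The constant $a_\epsilon$ is variational rather than in closed form, and the proof gives no efficient algorithm for the weights. We do not claim that $b_\epsilon$ is optimal for a given $\epsilon>0$. The exact capacity under confinement remains open.
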